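# ON THE IMPLICATIONS BETWEEN SIX TYPES OF INVEXITY FOR LOCALLY LIPSCHITZ VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

N. D. Yen and P. H. Sach gave a diagram of implications between six types of invexity at a point for locally Lipschitz functions from $R^n$ to $R^m$. For every $n$ and every closed convex ordering cone in $R^m$, we determine exactly which implications between these six properties are valid. For $n\geqslant 2$ the answer is shown to be the same for invexity on the whole space. In particular, we settle a question of Yen and Sach: *restricted K-invexity* is always equivalent to *invexity 1*, and it is equivalent to *K-invexity* if and only if the cone is a Cartesian product of cones in the real line.

## 1. INTRODUCTION

Throughout, $X=R^n$, $Y=R^m$, and $K$ is a closed convex cone in $Y$, not necessarily pointed or solid. Invex functions were introduced by Hanson [5] as a class for which the Kuhn-Tucker conditions remain sufficient for optimality. In Craven's formulation [2], a differentiable function $f:X\to Y$ is invex at $u$ if to each $x\in X$ there corresponds $\eta\in X$ with

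$$f(x)-f(u)-f'(u)\eta\in K. \tag{1}$$

When $f$ is only locally Lipschitz, there are several substitutes for $f'(u)\eta$. Reiland [9] proposed four definitions, recalled below as (A)–(D). Two more, (E) and (F), come from the work on multifunctions of Sach and Craven [12] and of Craven, Sach, Yen and Phuong [3]. Yen and Sach [14, Theorem 1] proved that

$$(A)\Rightarrow(B),\qquad (A)\Rightarrow(C)\Rightarrow(E)\Rightarrow(F),\qquad (E)\Rightarrow(D),$$

and that (B) implies (A) and (E) when the dual cone of $K$ lies in $R^m_+$. They refuted some other implications by examples with particular cones, and asked whether $(A)\Rightarrow(C)$ and $(C)\Rightarrow(E)$ are irreversible in general.

For later work on nonsmooth vector-valued invexity, see Giorgi and Guerraggio [4] and Suneja, Khurana and Vani [13]. For $K=R^m_+$, Martínez-Legaz [7] characterised differentiable invex functions by their scalarisations. Rinne, Nikulin and Mäkelä [10] gave a Lipschitz version of his result under a closedness hypothesis. We know of no earlier determination of the cones for which the implications between (A)–(F) hold.

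This paper gives a necessary and sufficient condition on $K$ for each of these implications. The conditions for $n\geqslant2$ are stated in Section 2 and proved there to be sufficient. They yield four implications absent from [14] in the form $(B)\Rightarrow(D)$, $(C)\Rightarrow(B)$, $(D)\Rightarrow(B)$ and $(F)\Rightarrow(D)$, among others, and they show that the hypothesis on the dual cone in [14] is the weakest possible. Section 3 proves necessity in a strong form: whenever $K$ violates a condition, there is a function which has the first property at *every* point and lacks the second at the origin. Section 4 treats $n=1$, where four of the conditions change.

## 2. THE COMPLETE DIAGRAM OF IMPLICATIONS

We write $e_1,\dots,e_m$ for the standard basis of $Y$. The symbols $y\wedge y'$, $y\vee y'$ and $|y|$ denote the coordinatewise minimum, maximum and absolute value, and $\|\cdot\|$ is the Euclidean norm. Put
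$$K^+=\{w\in Y:\langle w,y\rangle\geqslant0\ \text{ for all } y\in K\}.$$
A *half-space* is a set $\{y:\langle w,y\rangle\geqslant0\}$ with $w\ne0$.

Let $f=(f_1,\dots,f_m):X\to Y$ be locally Lipschitz and let $u\in X$. Clarke's generalised Jacobian $Jf(u)$ is the convex hull of the limits of derivatives $f'(x_l)$ with $x_l\to u$. It is nonempty and compact [1]. For a real-valued $\varphi$, the symbols $\partial\varphi(u)$ and $\varphi^o(u;\eta)$ denote the generalised gradient and the generalised directional derivative of [1]. Set
$$\partial f(u)=\partial f_1(u)\times\dots\times\partial f_m(u),\qquad f^o(u;\eta)=\big(f_i^o(u;\eta)\big)_{i=1}^m,\qquad f_w=\langle w,f(\cdot)\rangle,$$
and regard the elements of $\partial f(u)$ as $m\times n$ matrices. Finally, $D\widehat f_u(\eta)$ is the set of $y$ such that $(\eta,y)$ belongs to the Clarke tangent cone at $(u,f(u))$ to the graph of $\widehat f=f(\cdot)+K$.

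DEFINITION 1: [9, 3] The function $f$ has the named property at $u$ if, for every $x\in X$, the vector $y=f(x)-f(u)$ satisfies the corresponding condition.

- (A) *K-invex*: for some $\eta$, $\ y-M\eta\in K$ for all $M\in\partial f(u)$.
- (B) *K-invex in the limit*: for some $\eta$, $\ y-f^o(u;\eta)\in K$.
- (C) *Restricted K-invex*: for some $\eta$, $\ y-M\eta\in K$ for all $M\in Jf(u)$.
- (D) *Restricted K-invex in the limit*: for some $\eta$, $\ \langle w,y\rangle\leqslant f_w^o(u;\eta)$ for all $w\in-K^+$.
- (E) *Invex 1*: for some $\eta$, $\ y\in D\widehat f_u(\eta)$.
- (F) *Invex 0*: $y$ lies in the closure of $\bigcup_{\eta\in X}D\widehat f_u(\eta)$.

A property holds *on* $X$ if it holds at every $u\in X$.

When $f$ and $u$ are understood, we write $J=Jf(u)$, $J\eta=\{M\eta:M\in J\}$ and $\sigma(\eta)=f^o(u;\eta)$.

LEMMA 1. *The function $f$ has property $(P)$ at $u$ if and only if $f(X)-f(u)\subset S_P$, where*
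$$\begin{aligned}
S_A&=\{y: y-\partial f(u)\eta\subset K\text{ for some }\eta\}, & S_B&=\sigma(X)+K,\\
S_C=S_E&=\{y: y-J\eta\subset K\text{ for some }\eta\}, & S_D&=\bigcup_{\eta\in X}(J\eta+K),
\end{aligned}$$
*and $S_F=\overline{S_C}$. In particular, $(C)\Leftrightarrow(E)$.*

PROOF: Only $S_D$, $S_E$ and $S_F$ need justification. Clarke's chain rule [1, Theorem 2.6.6], with a linear outer function, gives $\partial f_w(u)=\{M^Tw:M\in J\}$. Hence
$$f_w^o(u;\eta)=\max_{M\in J}\langle w,M\eta\rangle\qquad(w\in Y). \tag{2}$$
The support function of the closed convex set $J\eta+K$ is therefore $f_w^o(u;\eta)$ for $w\in-K^+$, and $+\infty$ for other $w$. This gives $S_D$. By [12, Lemma 11] (see also [14, formula (10)]),
$$D\widehat f_u(\eta)=\{y:\langle w,y\rangle\geqslant f_w^o(u;\eta)\text{ for all }w\in K^+\}.$$
By (2) and the bipolar theorem, this set equals $\{y:y-J\eta\subset K\}$, which gives $S_E$ and $S_F$. ☐

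REMARK 1. The set $S_C$ is a convex cone containing $K$. If $f$ is $C^1$ near $u$, then $S_A,\dots,S_E$ all equal $f'(u)(X)+K$. By (2), $\partial f(u)\eta$ is the smallest product of intervals containing $J\eta$, and $\sigma(\eta)$ is its greatest vertex. Thus, for given $\eta$, there are $M^1,\dots,M^m\in J$ with $(M^i\eta)_i=\sigma_i(\eta)$, and
$$y-\sigma(\eta)=(y-M^1\eta)\wedge\dots\wedge(y-M^m\eta). \tag{3}$$

For $z\in K$, put $K_z=K+Rz$. This cone consists of those $y$ for which $y+tz\in K$ for all large $t$.

DEFINITION 2: We consider the following conditions on $K$.

- (K1) $R^m_+\subset K$, or equivalently $K^+\subset R^m_+$.
- (K2) $-R^m_+\subset K$.
- (K3) Every vector of $K^+$ has at most one negative coordinate.
- (K4) $K$ is a Cartesian product of $m$ factors, each equal to $\{0\}$, $R_+$, $-R_+$ or $R$.
- (K5) $k\wedge k'\in K$ for all $k,k'\in K$.
- (K6) $K$ is polyhedral.
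- (K7) $K$ is a linear subspace or a half-space.
- (K8) (K5) and (K6) hold and, for every $z\in K$, either $K_z$ is a half-space or $K_z\cap R^m_+\subset-K_z$.

**THEOREM 1.** *Let $n\geqslant2$, let $K\subset Y$ be a closed convex cone, and let $(P)$ and $(Q)$ be two of the properties (A)–(F). The following statements are equivalent.*

*(i) Every locally Lipschitz $f:X\to Y$ which has $(P)$ at a point has $(Q)$ at that point.*

*(ii) Every locally Lipschitz $f:X\to Y$ which has $(P)$ on $X$ has $(Q)$ on $X$.*

*(iii) $K$ satisfies the condition in row $(P)$ and column $(Q)$ of Diagram 1.*

| $\Rightarrow$ | (A) | (B) | (C), (E) | (D) | (F) |
|---|---|---|---|---|---|
| **(A)** | always | always | always | always | always |
| **(B)** | (K1) | always | (K1) | (K3) | (K1) |
| **(C), (E)** | (K4) | (K5) | always | always | always |
| **(D)** | $K=Y$ | (K2) | $K=Y$ | always | $K=Y$ |
| **(F)** | (K4) and (K7) | (K8) | (K7) | (K6) | always |

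*Diagram 1*

The entry $(F)\Rightarrow(B)$ is the most delicate, because $S_C$ need not be closed under (K8). We deal with it first.

LEMMA 2. *If (K8) holds, then $S_F\subset S_B$.*

PROOF: Write $K=\{y:\langle w^l,y\rangle\geqslant0,\ l=1,\dots,N\}$, and for $z\in K$ let $I(z)=\{l:\langle w^l,z\rangle=0\}$. Then
$$K_z=\{y:\langle w^l,y\rangle\geqslant0\text{ for all } l\in I(z)\}.$$
This cone is closed under $\wedge$, since $(y+tz)\wedge(y'+tz)=(y\wedge y')+tz$.

Let $\Xi$ be the set of $\xi\in X$ such that $z=-\sigma(\xi)$ lies in $K$ and $-J\xi\subset K_z$. It contains $0$. Fix $\xi\in\Xi$ for which $I(z)$ has the fewest elements, and put
$$T=K_z,\qquad L=T\cap(-T),\qquad G=\{(\eta,y):y-J\eta\subset T\}.$$
Let $S$ be the projection of the closed convex cone $G$ into $Y$. Since $S_C\subset S$, it suffices to prove that $S\subset S_B$ and that $S$ is closed.

Take $(\eta,y)\in G$ and set $y_t=y-\sigma(\eta+t\xi)$ for $t\geqslant0$. We have $y-J(\eta+t\xi)\subset T$, so $y_t\in T$ by (3). As $\sigma$ is Lipschitz and positively homogeneous, $y_t-tz$ is bounded. Hence $\langle w^l,y_t\rangle\to+\infty$ for $l\notin I(z)$, and
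$$y_t\in K,\qquad I(y_t)\subset I(z)\qquad\text{for large }t. \tag{4}$$
In particular $y\in S_B$. Thus $S\subset S_B$.

If $T$ is a half-space, the convex cone $S\supset T$ equals $T$ or $Y$, and is closed. Otherwise (K8) gives $T\cap R^m_+\subset L$. We claim that then
$$(\zeta,0)\in G\ \Longrightarrow\ (-\zeta,0)\in G. \tag{5}$$
Let $(\zeta,0)\in G$, take $t>0$ large, and put $\xi'=\zeta+t\xi$ and $z'=-\sigma(\xi')$. By (4), $z'\in K$ and $I(z')\subset I(z)$. So $-J\xi'\subset T\subset K_{z'}$, and $\xi'\in\Xi$. Minimality forces $I(z')=I(z)$, whence $z'\in L$. For any $M\in J$, the vector
$$\sigma(\xi')-M\xi'=-z'-M\xi'$$
lies in $R^m_+\cap T\subset L$. Therefore $-M\zeta-tM\xi=-M\xi'\in L$. Both $-M\zeta$ and $-tM\xi$ lie in $T$, so both lie in $L$. This proves (5).

A linear image of a closed convex cone is closed if the cone meets the kernel of the map in a subspace [11, Theorem 9.1]. By (5), $S$ is closed. ☐

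PROOF OF THEOREM 1, (iii) ⇒ (i) ⇒ (ii): The second implication is clear. For the first we show that $S_P\subset S_Q$. These arguments are valid for all $n\geqslant1$.

*The unconditional entries* (see [14] and Lemma 1): We have $S_A\subset S_B$ because $\sigma(\eta)\in\partial f(u)\eta$, and $S_A\subset S_C$ because $J\subset\partial f(u)$. The inclusions $S_C\subset S_D$ and $S_C\subset S_F$ are evident. Note also that if $K=Y$, then every $S_P$ equals $Y$.

$(B)\Rightarrow(A),(C),(F)$ *under* (K1), as in [14]: For $M\in\partial f(u)$ we have $\sigma(\eta)-M\eta\in R^m_+\subset K$. Hence $S_B\subset S_A$.

$(D)\Rightarrow(B)$ *under* (K2): We have $J\eta\subset\sigma(\eta)-R^m_+\subset\sigma(\eta)+K$.

$(B)\Rightarrow(D)$ *under* (K3): Fix $\eta$. Given $w\in K^+$, choose $j$ with $w_i\geqslant0$ for all $i\ne j$. The vector $\sigma(\eta)-M^j\eta$, with $M^j$ as in Remark 1, is nonnegative and has $j$th coordinate zero. So
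$$\langle w,\sigma(\eta)\rangle\geqslant\langle w,M^j\eta\rangle\geqslant\min_{M\in J}\langle w,M\eta\rangle.$$
By the separation theorem, $\sigma(\eta)\in J\eta+K$.

$(C)\Rightarrow(A)$ *under* (K4): The set $y-\partial f(u)\eta$ is the smallest product of intervals containing $y-J\eta$, and $K$ is a product of intervals.

$(C)\Rightarrow(B)$ *under* (K5): This follows from (3).

$(F)\Rightarrow(D)$ *under* (K6): Fix $M\in J$. Then $S_C\subset M(X)+K\subset S_D$, and the middle set is polyhedral, hence closed.

$(F)\Rightarrow(C)$ *under* (K7): If $K$ is a half-space, then $S_C$ is $K$ or $Y$. If $K$ is a subspace, then $S_C=-S_C$, so $S_C$ is a subspace. In both cases $S_C$ is closed. If (K4) also holds, we obtain $(F)\Rightarrow(A)$.

$(F)\Rightarrow(B)$ *under* (K8): This is Lemma 2. ☐

## 3. NECESSITY OF THE CONDITIONS ON THE CONE

Each construction below applies to an arbitrary cone violating the relevant condition. All the functions vanish at $0$. Examples 1–4 have $n=1$, and Examples 5 and 6 have $n=2$. Adding variables on which $f$ does not depend changes none of the sets $S_P$, so the examples also serve in higher dimensions.

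EXAMPLE 1. [$K\ne Y$; compare [14, Examples 2 and 6].] Take $a\notin K$ and $f(x)=|x|a$. At every point $S_D=Ra+K$, so (D) holds on $X$. At $0$ we have $J=[-a,a]$. The relations $y\pm\eta a\in K$ imply $y\in K$, so $S_F=K$. Since $f(1)\notin K$, (F) fails at $0$.

If (K1) fails, we may take $a=e_i$ for some $i$. Then $S_B=R_+e_i+K$ at $0$ and $S_B=Re_i+K$ elsewhere, so (B) holds on $X$.

If (K2) fails, we may take $a=-e_i$ for some $i$. Again $S_B=R_+e_i+K$ at $0$. This set does not contain $f(1)=-e_i$, so (B) fails at $0$.

EXAMPLE 2. [$(C)\not\Rightarrow(A)$ without (K4).] For any $a\in Y$ and $k\in K$, the function
$$f(x)=xa+|x|k \tag{6}$$
has (C) on $X$ with $\eta=x-u$, by the subgradient inequality for $|x|$.

If (K4) fails, then $k_ie_i\notin K$ for some $k\in K$ and some $i$. Choose $w\in K^+$ with $w_ik_i<0$. Then $\gamma:=\sum_j|w_jk_j|>\langle w,k\rangle$. Choose $a$ with $\langle w,a\rangle=-\gamma$. For the function (6),
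$$\max_{M\in\partial f(0)}\langle w,M\eta\rangle=\gamma(|\eta|-\eta)\geqslant0.$$
Thus, at $0$, $\langle w,\cdot\rangle$ is nonnegative on $S_A$. But $\langle w,f(1)\rangle=\langle w,k\rangle-\gamma<0$, so (A) fails at $0$.

EXAMPLE 3. [$(C)\not\Rightarrow(B)$ without (K5).] Suppose first that $K$ is a subspace. Since $2(y\wedge y')=y+y'-|y-y'|$, there is $k\in K$ with $|k|\notin K$. Use (6) with $a=|k|$. At $0$ we have $\sigma(\eta)=(\eta+|\eta|)|k|$, and
$$f(-1)-\sigma(\eta)=k-(1+\eta+|\eta|)|k|\notin K$$
for every $\eta$. So (B) fails at $0$.

Now suppose that $K$ is not a subspace, and take $k,k'\in K$ with $k\wedge k'\notin K$. Adding the same small vector of the relative interior $\operatorname{ri}K$ to both, we may assume that $k,k'\in\operatorname{ri}K$. Put
$$f(x)=-xk\quad(x\geqslant0),\qquad f(x)=-xk'\quad(x\leqslant0).$$
At every point, $-J$ is a compact subset of $\operatorname{ri}K$. Hence, for any $y\in K-K$, we have $y-J\eta\subset K$ when $\eta$ is large. So (C) holds on $X$.

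Assume that $f(1)-\sigma(\eta)\in K$ at $u=0$. If $\eta>0$, this reads $-k+\eta(k\wedge k')\in K$, which gives $k\wedge k'\in K$. If $\eta<0$, it reads $-k-|\eta|(k\vee k')\in K$. Then $-(k\vee k')\in K$, and again $k\wedge k'=k+k'-(k\vee k')\in K$. If $\eta=0$, then $-k\in K$, so $0\in\operatorname{ri}K$ and $K$ is a subspace. Each case is contradictory, so (B) fails at $0$.

The next lemma is a known variant of the characterisations of polyhedral cones due to Mirkil [8] and Klee [6]. We include a proof for completeness.

LEMMA 3. *If $K_a$ is closed for every $a\in K$, then $K$ is polyhedral.*

PROOF: We use induction on the codimension of $L=K\cap(-K)$. The case $K=L$ is trivial. Let $a\in K\setminus L$. The closed cone $K_a$ has a larger lineality space than $K$. It also satisfies the hypothesis, since $K_a+R(k+ta)=K_{a+k}$ for $k\in K$ and $t\in R$. Hence $K_a$ is polyhedral.

Since $K_a$ is the cone generated by $K-a$, it is generated by finitely many vectors $k^l-a$ with $k^l\in K$. The convex hull of $a$ and the $k^l$ is then a polytope in $K$ containing a neighbourhood of $a$ relative to $K$. Finitely many such polytopes cover the unit vectors of $K\cap L^\perp$. Their vertices, together with $L$, generate $K$. ☐

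EXAMPLE 4. [(F) implies none of (A)–(E) without (K6).] The idea of using a nonclosed sum comes from [3] (see [14, Example 5]). By Lemma 3 there are $a\in K$ and $b\in\overline{K_a}\setminus K_a$. With $x^+=\max(x,0)$, define the $C^1$ function
$$f(x)=(x^+)^2b-xa.$$
At $u\leqslant0$ we have $S_F=\overline{K_a}\supset f(X)-f(u)$. At $u>0$, the choice $\eta=((x^+)^2-u^2)/(2u)$ gives
$$f(x)-f(u)-f'(u)\eta=\frac{(x^+)^2-2ux+u^2}{2u}\,a\in K.$$
So (F) holds on $X$. Since $f(1)=b-a\notin K_a$, all of (A)–(E) fail at $0$.

EXAMPLE 5. [$(B)\not\Rightarrow(D)$ without (K3).] Take $w\in K^+$ with $w_i<0$, $w_j<0$ and $i\neq j$. Put
$$v=-w_je_i+w_ie_j,\qquad\text{so that}\qquad\langle w,v\rangle=0,\quad\langle w,|v|\rangle<0. \tag{7}$$
Define $f(x)=(x_2+|x_1|)v+x_1^2|v|$ on $R^2$.

If $u_1\ne0$, then $f$ is smooth near $u$ and the range of $f'(u)$ is $Rv+R|v|$, which contains $f(X)-f(u)$. If $u_1=0$, then $\sigma(\eta)=\eta_2v+|\eta_1||v|$, and $f(X)-f(u)\subset Rv+R_+|v|=\sigma(X)$. Hence (B) holds on $X$.

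At $0$ we have $S_D=Rv+K$, on which $\langle w,\cdot\rangle\geqslant0$. As $\langle w,f(1,0)\rangle<0$, (D) fails at $0$.

EXAMPLE 6. Let $z\in K$ be such that $T=K_z$ is closed and is not a half-space, and let $k\in T\setminus(-T)$. We construct a function which has (F) on $X=R^2$ and lacks (C) at $0$. If $k\in R^m_+$, it also lacks (B) at $0$.

Choose $w\in T^+$ with $\langle w,k\rangle>0$, and note that $\langle w,z\rangle=0$. There is $a\notin T$ with $\langle w,a\rangle=0$, since otherwise $T$ would be the half-space defined by $w$. Replacing $k$ by a small positive multiple, we may assume that $z+3k\in K$. Then
$$\alpha z+\beta k\in K\qquad\text{whenever }0\leqslant\beta\leqslant3\alpha. \tag{8}$$
Let $h(t)=(t^+)^2/(1+t^+)$. This function is $C^1$, with $h'(t)=0$ for $t\leqslant0$ and $0<h'(t)<1$ for $t>0$. Define
$$\psi(x)=\|x\|-x_1-h(x_1),\qquad\varphi=\max(\psi,0),\qquad f(x)=\varphi(x)k+x_2a-x_1z.$$
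At any point $u$,
$$J\eta=\{\langle\nu,\eta\rangle k+\eta_2a-\eta_1z:\ \nu\in\partial\varphi(u)\}.$$

For $u\ne0$, the set $\partial\varphi(u)$ lies in the segment from $0$ to $\nabla\psi(u)$, and the first coordinate of $\nabla\psi(u)$ lies in $[-2,0)$. On every ray from the origin other than the positive $x_1$-axis, $\psi$ is positive near the origin. Taking limits of gradients, we find that $\partial\varphi(0)$ is the disc of radius $1$ centred at $(-1,0)$. Thus $\varphi^o(0;\eta)=\|\eta\|-\eta_1$. It follows that, for every $u$ and every $\nu\in\partial\varphi(u)$,
$$-2\leqslant\nu_1\leqslant0,\qquad|\nu_2|\leqslant1,\qquad\limsup_{t\to+\infty}\varphi^o\big(u;(t,\pm1)\big)\leqslant0. \tag{9}$$

We now verify (F) at an arbitrary $u$. For $\eta=(1,0)$, the elements of $-\frac13z-J\eta$ have the form $\frac23z-\nu_1k$, and they lie in $K$ by (8) and (9). Thus $-z\in S_C$, and $S_C$ contains $T$. In particular, it contains $k$ and $\pm z$.

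Next let $\varepsilon>0$ and $\eta=(t,\pm1)$. The elements of $\pm a+\varepsilon k-J\eta$ have the form $tz+(\varepsilon-\langle\nu,\eta\rangle)k$. For large $t$, (9) gives
$$0\leqslant\varepsilon-\langle\nu,\eta\rangle\leqslant\varepsilon+2t+1\leqslant3t.$$
By (8), $\pm a+\varepsilon k\in S_C$, and so $\pm a\in S_F$.

If $\varphi(u)=0$, then $f(X)-f(u)\subset R_+k+Ra+Rz\subset S_F$. If $\varphi(u)>0$, then $f$ is $C^1$ near $u$, and $S_C$ contains $f'(u)(1,0)=\nu_1k-z$ with $\nu_1<0$. So $S_F$ also contains $-k$, and again $f(X)-f(u)\subset S_F$. Therefore (F) holds on $X$.

At $u=0$, consider
$$\rho(\eta)=(\|\eta\|-\eta_1)k+\eta_2a-\eta_1z.$$
This vector belongs to $J\eta$, and it equals $\sigma(\eta)$ if $k\in R^m_+$. Since $\psi(1,1)=\sqrt2-\frac32<0$, we have $f(1,1)=a-z$. Suppose that $a-z-\rho(\eta)\in K$. Taking the scalar product with $w$ gives $\|\eta\|\leqslant\eta_1$, so $\|\eta\|=\eta_1$ and $\eta_2=0$. Then $a\in K+Rz=T$, a contradiction. This proves both assertions about the origin.

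PROOF OF THEOREM 1, (ii) ⇒ (iii): Recall that $(A)\Rightarrow(C)\Leftrightarrow(E)\Rightarrow(F)$ for every cone. Row (B) is therefore settled by Examples 1 and 5, row (C) by Examples 2 and 3, and row (D) by Example 1.

Consider row (F). Example 4 shows that (K6) is necessary for $(F)\Rightarrow(D)$ and for $(F)\Rightarrow(B)$. If (K7) fails, Example 6 applies with $z=0$ and any $k\in K\setminus(-K)$, and it refutes $(F)\Rightarrow(C)$ and $(F)\Rightarrow(A)$. The functions of Examples 2 and 3 have (F) on $X$, so (K4) is necessary for $(F)\Rightarrow(A)$ and (K5) for $(F)\Rightarrow(B)$. Finally, if (K5) and (K6) hold but (K8) fails, Example 6 applies with some $z\in K$ and some $k\in R^m_+$, and it refutes $(F)\Rightarrow(B)$. ☐

Since Example 2 uses only one variable, the question in [14] has the following answer.

COROLLARY 1. *For every $n\geqslant1$ and every closed convex cone $K$, the implication $(C)\Rightarrow(E)$ is reversible. The implication $(A)\Rightarrow(C)$ is reversible if and only if $K$ satisfies (K4).*

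REMARK 2. For $K=R^m_+$ with $m,n\geqslant2$, Diagram 1 reduces to the chain
$$(A)\Leftrightarrow(B)\Leftrightarrow(C)\Leftrightarrow(E)\Rightarrow(F)\Rightarrow(D),$$
in which the last two arrows are irreversible. This cone satisfies (K5) and (K6) but not (K8). On the other hand, $\{y\in R^2:y_2\leqslant y_1\leqslant0\}$ satisfies (K8) but neither (K2) nor (K7). For that cone, $(F)\Rightarrow(B)$ holds although it cannot be obtained by passing through (C) or (D).

REMARK 3. Martínez-Legaz [7] proved that finitely many differentiable functions are invex with a common $\eta$ if every stationary point of every nonnegative combination of them is a global minimiser of that combination. Example 6, with $K=R^2_+$, $z=0$, $k=e_1$ and $a=-e_2$, gives the Lipschitz pair $(\varphi,-x_2)$, which admits no common $\eta$. Every nonzero element of $\partial\varphi(u)$ has negative first coordinate. So a nonzero combination $\lambda\varphi-\mu x_2$ with $\lambda,\mu\geqslant0$ is stationary at $u$ only if $\mu=0$ and $\varphi(u)=0$, and then $u$ is a global minimiser. Hence the closedness hypothesis in [10, Theorem 4.10] cannot simply be omitted, even for two functions of which one is linear.

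## 4. FUNCTIONS OF ONE VARIABLE

In this section $X=R$, and we identify $J$ with a subset of $Y$. Then
$$S_B=\big(R_+\sigma(1)+K\big)\cup\big(R_+\sigma(-1)+K\big),\qquad S_D=\{tM:t\in R,\ M\in J\}+K.$$
A *coordinate subspace* is the span of a possibly empty subset of $\{e_1,\dots,e_m\}$.

**THEOREM 2.** *For $n=1$, statements (i) and (iii) of Theorem 1 are equivalent once four entries of Diagram 1 are changed as follows.*

| Implication | Condition |
|---|---|
| $(F)\Rightarrow(A)$ | (K4) |
| $(F)\Rightarrow(B)$ | (K5) and (K6) |
| $(F)\Rightarrow(C),(E)$ | (K6) |
| $(B)\Rightarrow(D)$ | (K3), or $K$ is a coordinate subspace |

*For every implication other than $(B)\Rightarrow(D)$, these statements are also equivalent to (ii).*

PROOF: Suppose that $K$ is defined by finitely many inequalities $\langle w^l,y\rangle\geqslant0$, and write $\{\langle w^l,M\rangle:M\in J\}=[\alpha_l,\beta_l]$. Then $y-J\eta\subset K$ means that $\langle w^l,y\rangle\geqslant\alpha_l\eta$ and $\langle w^l,y\rangle\geqslant\beta_l\eta$ for all $l$. So $S_C$ is a projection of a polyhedral cone, and $S_F=S_C$. Since (K4) implies (K6), Section 2 and Examples 1–4 now settle every entry except $(B)\Rightarrow(D)$. For that entry we may assume that $u=0$ and $f(0)=0$.

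*Sufficiency.* Condition (K3) was treated in Section 2. Let $K\ne Y$ be a coordinate subspace. Properties (B) and (D) involve only the components $f_i$ with $e_i\notin K$, so we may assume that $K=\{0\}$. Let $f$ have (B) at $0$, and put $p=\sigma(1)$ and $q=\sigma(-1)$. Then $f$ takes its values in $Rp\cup Rq$. So does $f'$ wherever it exists: near a point where $f\ne0$ the function stays on one line, and at a zero of $f$ the difference quotients lie in $Rp\cup Rq$.

Suppose that $p\notin S_D$. Then $p\ne0$, so $J\ne\{0\}$, and $J$ contains no nonzero multiple of $p$. Hence $J=[\alpha,\beta]q$ for some $\alpha\leqslant\beta$, and $S_D=Rq$. But
$$p-q=(\alpha q\vee\beta q)+(\alpha q\wedge\beta q)=(\alpha+\beta)q,$$
which is a contradiction. Thus $p\in S_D$. In the same way $q\in S_D$, and so $S_B\subset S_D$.

*Necessity.* Assume that (K3) fails and that $K$ is not a coordinate subspace. It is enough to find $f$ with
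$$f(0)=0,\qquad f(X)\subset S_B,\qquad\sigma(1)\notin S_D, \tag{10}$$
all objects being computed at $0$. Indeed, take nonnegative Lipschitz functions $\chi_0,\chi_1$ with disjoint supports, such that $\chi_0=1$ near $0$ and $\chi_1(1)=1$. Since $S_B$ is a cone, the function $\chi_0f+\chi_1\sigma(1)$ has (B) but not (D) at $0$.

Let $V=K-K$. For $t\geqslant0$, let $\theta(t)$ be the measure of $[0,t]\cap\bigcup_{l\in Z}[4^l,2\cdot4^l]$. Then $0\leqslant\theta(t)\leqslant t$, and $\theta'$ takes only the values $0$ and $1$, both of them arbitrarily near $0$.

*Case 1: $V$ has codimension at most one.* Take $w$ and $v$ as in (7). We can arrange that $v\in V+R|v|$. This is automatic unless $V=c^\perp$ with $\langle c,|v|\rangle=0\ne\langle c,v\rangle$. In that event $c_ic_j\ne0$, and we replace $w$ by $w+\varepsilon c\in K^+$ with small $\varepsilon\neq0$. The new $v$ satisfies $\langle c,|v|\rangle=-2\varepsilon c_ic_j\ne0$, so $V+R|v|=Y$.

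Put $\Gamma=K+R_+|v|$. As $v\in\Gamma-\Gamma$, there is $s$ with $s\pm v\in\Gamma$. The function
$$f(x)=x^2\big(s+\sin(1/x)\,v\big),\qquad f(0)=0,$$
is locally Lipschitz, takes its values in $\Gamma$, and has $J=[-v,v]$. Hence $S_B=\Gamma$ and $S_D=Rv+K$. By (7), $\sigma(1)=|v|\notin S_D$, so (10) holds.

*Case 2: $V$ has codimension at least two, and $K\ne V$.* Take $k\in K\setminus(-K)$, and take $e_i,e_j$ linearly independent modulo $V$. Put $q=2e_i+e_j$ and $g(t)=(t+\theta(t))/2$, and define
$$f(x)=-xk-2xe_i\quad(x\geqslant0),\qquad f(x)=-xk+g(|x|)q\quad(x\leqslant0).$$
Then $J=-k+\operatorname{co}\{-2e_i,-q/2,-q\}$, so $\sigma(1)=-k-e_i$ and $\sigma(-1)=k+q$. We have
$$f(x)=2x\,\sigma(1)+xk\quad(x\geqslant0),\qquad f(x)=g(|x|)\sigma(-1)+\big(|x|-g(|x|)\big)k\quad(x\leqslant0).$$
Thus $f(X)\subset S_B$.

Suppose that $\sigma(1)-tM\in K$, where $M=-k+\alpha e_i+\beta e_j\in J$. Reduction modulo $V$ gives $t\alpha=-1$ and $t\beta=0$. Hence $\beta=0$, which forces $\alpha=-2$ and $t=1/2$. Then $-k/2\in K$, a contradiction. So (10) holds.

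*Case 3: $K$ is a subspace of codimension at least two.* Since $K$ is not a coordinate subspace, there are $b\in K$ and $i$ with $b_i\ne0$ and $e_i\notin K$. If $|b|\notin K$, then $f(x)=|x|b$ satisfies (10), because $S_D=K$ and $\sigma(1)=|b|$.

Otherwise we replace $b$ by $|b|$, and choose $j$ so that $e_i,e_j$ are independent modulo $K$. Put $q=b_ie_i+(b_j+1)e_j$ and
$$f(x)=0\quad(x\geqslant0),\qquad f(x)=|x|q-\theta(|x|)b\quad(x\leqslant0).$$
Then $J=\operatorname{co}\{0,-q,b-q\}$ and $\sigma(-1)=q$. So $f(X)\subset R_+q+K\subset S_B$, while $S_D\subset Rq+K$. Moreover $\sigma(1)=b-b_ie_i-b_je_j$. If $\sigma(1)-tq\in K$, independence modulo $K$ gives $t=-1$ and then $b_j=b_j+1$, which is absurd. Hence (10) holds in this case too. ☐

REMARK 4. The functions in Cases 1–3 are shown to have (B) only at the origin. For $n=1$, we have not determined the cones for which (B) on $X$ implies (D) on $X$.
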